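# Speedrunning with many lives and few enemy types

Claude

*Autonomous unpublished manuscript*

**Abstract**

A speedrunner can save time by getting hurt on purpose, and can recover health by eating or by losing a life. Lafond (FUN 2018) proved that if dying is forbidden, planning these *damage boosts* is fixed-parameter tractable (FPT) in $k+r$, where $k$ is the number of damage values and $r$ the number of health refills. He also proved that with two lives, the problem is NP-hard to approximate within a factor $1/2$. The parameter $k$ alone and the case of more lives were left open.

We extend both theorems to any number $\ell$ of lives. The problem remains FPT in $k+r$ however large $\ell$ is, and a recent integer programming algorithm brings the running time to $2^{O(k(r+1))}$ times a polynomial. For $k$ alone, the problem is in XP, but it is W[SAT]-hard and XSLP-hard even with one life. For every fixed $\ell$, it is NP-hard to approximate within a factor $1/\ell$, which matches the known $(1/\ell-\epsilon)$-approximation. The factor $1/\ell$ cannot be reached in time FPT in $k$ either, unless FPT = W[SAT]. Finally, we show that minimizing the time lost in *routing* is W[P]-complete in that loss.

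**2012 ACM Subject Classification** Theory of computation → Parameterized complexity and exact algorithms, Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Video games, parameterized complexity, hardness of approximation, knapsack, treedepth

## 1 Introduction

Many classic video games are known to be hard to finish, once their levels are allowed to grow [2, 20]. A speedrunner faces a different question: the game can certainly be finished, and what matters is which shortcuts to combine. Lafond [17] modeled this by describing a stage as a list of opportunities to save time, each with a price. Later work has discussed other ways of modeling routes [12].

The central problem of [17] is *damage boosting*, a knapsack problem in which the items arrive in order and the capacity, namely the player's health, can be refilled. When dying is forbidden, it has an FPTAS and can be solved in time $2^r(2k(r+1)+r)^{2.5(2k(r+1)+r)}$ times a polynomial [17, Theorems 1 and 2]. Here $k$ is the number of damage values and $r$ the number of refills. With $\ell$ lives, it has a $(1/\ell-\epsilon)$-approximation, and for $\ell=2$ the factor $1/2$ is NP-hard to reach [17, Proposition 3 and Theorem 4]. Three questions about it were left open. Is it FPT in $k$ alone? What is its parameterized complexity with lives? Does some constant approximation factor hold for all $\ell$?

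In this paper, we answer all three. We first show that the FPT theorem holds with any number of lives, where $\ell$ is not a parameter and may be written in binary. Moreover, $r$ can be replaced by the number $\rho\le r$ of blocks of consecutive refills. The running time is $2^{O(k(\rho+1))}$ times a polynomial. The single-exponential form of this bound is owed to the integer programming algorithm of [15], which speeds up Lafond's algorithm as well. The new parts are the treatment of deaths and the smaller parameter.

We then show that for $k$ alone, the problem is hard for W[SAT], hence for every level of the W-hierarchy, and also for the class XSLP of [4]. The closest earlier result is by Heeger and Hermelin [13]. They proved that minimizing the weighted number of tardy jobs, another ordered knapsack problem, is W[1]-hard in the number of processing times. That problem becomes FPT when the number of weights is bounded too [14]. In contrast, our hardness holds with only $k$ distinct pairs of damage and time gain. The reason is that health is bounded on both sides, which lets it simulate a stack of counters.

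Next, we show that the factor $1/\ell$ is NP-hard to reach for every fixed $\ell$. Thus, unless P = NP, no constant factor works for all $\ell$, and ignoring the extra lives is an essentially optimal approximation algorithm. Running time FPT in $k$ does not help, unless FPT = W[SAT]. We end with the questions of [17] on minimum-loss *routing*. We prove that this problem is W[P]-complete in the loss and NP-hard to approximate within a factor $2^{\log^{1-\epsilon}n}$.

Section 2 recalls the mechanics and the results that we use. Section 3 contains our main results, on damage boosting, and Section 4 deals with routing.

## 2 Models, mechanics, and tools

We use the model of [17]. This section describes it informally, and each later section begins with the definitions that it needs.

### Damage boosting and death abuse

Touching an enemy costs *hit points* (HP), but the knockback or the invulnerability that follows may save time. Food, called *chicken* after the Castlevania games, costs time and restores HP up to a fixed maximum. A player who runs out of HP loses a life and returns to the last checkpoint with full health. This is cheap if the death occurs right at a checkpoint. To die there, however, the player has to arrive with few enough HP. Our algorithm must keep track of this requirement, and our inapproximability results exploit it.

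### Routing

Some games let the player clear the stages in any order. Every cleared stage awards a weapon, which may speed up parts of the stages played later. The player wants an order in which the best weapons are available when they are needed.

### Tools

All numbers are written in binary, $|I|$ is the length of the input, and $[n]=\{1,\dots,n\}$. Parameterized hardness is under fpt-reductions; see [9] for background. We use the following facts.

- An integer linear program (ILP) with $D$ variables and encoding length $L$ can be solved deterministically in time $2^{O(D)}\mathrm{poly}(L)$ [15]. Earlier algorithms have the factor $D^{O(D)}$ [16] or, with randomization, $(\log 2D)^{O(D)}$ [18].
- Deciding whether a Boolean formula has a satisfying assignment with exactly $\kappa$ true variables is W[SAT]-complete in $\kappa$. The same question for monotone circuits is W[P]-complete [1, 9]. We have W[$t$] ⊆ W[SAT] ⊆ W[P] for all $t$.
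- An instance of BINARY CSP has variables with explicit finite domains, and constraints that each list the allowed pairs of values for two variables. An *elimination forest* is a rooted forest on the variables in which every constraint joins a variable to one of its ancestors. Roots have depth 1. Parameterized by the depth of a given elimination forest, BINARY CSP is complete for XSLP [4].

## 3 Damage boosting

An *event* $e=(d(e),t(e))$ is a pair of integers, its damage and its time gain. A *stage* is a list $S=(e_1,\dots,e_n)$ of events. The player starts with $hp$ hit points, and taking $e$ changes the current value $h$ to $\min(hp,h-d(e))$. Any healing cut off by this minimum is *wasted*. A subsequence of $S$ is *valid* if the HP stay positive when its events are taken in order, starting from full health. DAMAGE BOOSTING asks for a valid subsequence of maximum total time gain.

An event with $d(e)<0$ is a *chicken*, and a maximal block of consecutive chickens is a *feast*. We write $k$ for the number of distinct values $d(e)$, $r$ for the number of chickens, and $\rho$ for the number of feasts.

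In DAMAGE BOOSTING WITH LIVES, we are also given a number $\ell$ of lives, a set $C$ of events called *checkpoints*, and a penalty $p(e)\in\mathbb N$ for each event. As in the proof of [17, Theorem 4], the start of the stage acts as a checkpoint, so $e_1\in C$, and $c(e)$ is the last checkpoint at or before $e$. A solution consists of at most $\ell$ lives, each starting with full health.

- Every life but the last is a valid subsequence followed by a *fatal* event $e$, which brings the HP to 0 or below. It gains the time of the valid subsequence minus $p(e)$. The next life uses events from $c(e)$ onward.
- The last life is a valid subsequence, and gains its total time.

The goal is to maximize the total gain. In [17], chickens have negative time gain, and $p(e_i)\ge t(e_j)+\dots+t(e_i)$ whenever $c(e_i)=e_j$. Our hard instances obey both rules, and our algorithms need neither.

The ILP of [17] only certifies that the player has enough health. With lives we must also certify that the player is weak enough to die, so we track the health exactly. The linearization of the time gains is taken from [7], as it is in [17].

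▶ **Theorem 1.** *DAMAGE BOOSTING WITH LIVES is FPT in $k+\rho$, and hence in $k+r$, for an arbitrary number of lives. The optimal time gain can be computed deterministically in time $2^{O(k(\rho+1))}\mathrm{poly}(|I|)$.*

**Proof.** For $1\le a\le b\le n+1$ and an integer $z$, let $\mathit{best}(a,b,z)$ be the largest gain of a valid subsequence of $(e_a,\dots,e_{b-1})$ that leaves at most $z$ HP. Its value is $-\infty$ if there is no such subsequence.

A life that starts at checkpoint $e_a$ and ends with the fatal event $e_b$ gains at best $\mathit{best}(a,b,d(e_b))-p(e_b)$. Build a digraph on $C$ with an arc of this weight from $e_a$ to $c(e_b)$, for every $e_a\in C$ and $a\le b\le n$. Lives interact only through their starting checkpoints. The optimum is therefore the maximum, over all walks from $e_1$ with at most $\ell-1$ arcs, of the weight of the walk plus $\mathit{best}(a,n+1,hp)$, where $e_a$ is its last vertex. After adding a loop of weight 0 at every vertex, this maximum can be found with $O(1+\log\ell)$ matrix products over $(\max,+)$. It remains to compute $O(n^2)$ values of $\mathit{best}$.

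Cut $(e_a,\dots,e_{b-1})$ into maximal blocks consisting only of chickens or only of non-chickens. There are at most $\rho$ blocks of the first kind and $\rho+1$ of the second. For every block $j$ and damage value $d$ occurring in it, let $x_{jd}$ be the number of such events that we take. The two kinds of blocks have disjoint damage values, so there are at most $k(\rho+1)$ pairs $(j,d)$.

Guess, in at most $2^\rho$ ways, which chicken blocks end at full health. Put $h_0=hp$ and $h'_j=h_{j-1}-\sum_d d\,x_{jd}$, and proceed as follows.

- For a non-chicken block, put $h_j=h'_j$ and require $h_j\ge1$.
- For a chicken block guessed to end at full health, put $h_j=hp$ and require $h'_j\ge hp$.
- For any other chicken block, put $h_j=h'_j$ and require $h_j\le hp$.

Also require the last $h_j$ to be at most $z$. Every $h_j$ is an affine function of the counts. Within a block the health changes monotonically, and a chicken block ends with $\min(hp,h'_j)$ HP. Thus the counts satisfy the constraints of some guess if and only if the events taken are valid and leave at most $z$ HP.

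Given the counts, it is best to take the events of largest gain. Let $t_1\ge\dots\ge t_s$ be the gains available for a pair $(j,d)$, and let $f(x)=t_1+\dots+t_x$. As $f$ is concave,
$$f(x)=\min_{i\in[s]}\big(f(i)+(x-i)t_i\big)\qquad\text{for }x\in\{0,\dots,s\}.$$
Require $0\le x_{jd}\le s$, and add an integer variable $g_{jd}$ that is at most each of these $s$ affine functions of $x_{jd}$. Maximizing $\sum g_{jd}$ is an ILP of polynomial size with at most $2k(\rho+1)$ variables. Its best value over all guesses is $\mathit{best}(a,b,z)$, and the running time follows from [15]. ◀

Using [16] in the last step also gives an FPT algorithm. In either case, an optimal solution can be written out in additional time polynomial in $|I|$ and $\ell$. Without a bound on $\rho$, we still have an XP algorithm.

▶ **Proposition 2.** *The optimal time gain of DAMAGE BOOSTING WITH LIVES can be computed in time $n^k\,\mathrm{poly}(|I|)$.*

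**Proof.** For each $a$, scan the stage from $e_a$ and store the best gain for every reachable HP value. No healing is wasted after the last moment of full health. Hence every reachable value has the form $hp-\sum_d d\,x_d$ with $0\le x_d\le n$, and there are at most $(n+1)^k=O(n^k)$ of them. These tables give all the required values of $\mathit{best}$, and we finish as in Theorem 1. ◀

### Damage boosting with many chickens

We now show that the parameter $k$ is not enough. The reduction has three steps. We first make the player's health follow a one-dimensional walk, we then give this walk choices and tests, and we finally use it to solve BINARY CSP.

A *corridor instance* consists of an integer $T\ge1$ and integer steps $a_1,\dots,a_m\in[-T,T]$, each marked mandatory or optional. A walk starts at 0 and performs, in order, all mandatory steps and any of the optional ones. It is *successful* if it stays in $[0,T]$ and ends at $T$.

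The steps may all be different, whereas we can afford few damage values. We therefore split each step into many small events, and force the player to take all of them or none. This device is adapted from the NP-hardness proof of Chen, Chen and Zhang for $n$-fold integer programs [5, Theorem 1]. Call a valid subsequence *perfect* if it takes every chicken, wastes no healing, and leaves exactly 1 HP.

▶ **Lemma 3.** *Let $q$ and $B$ be positive integers with $B^q>2T$. From a corridor instance one can construct, in time polynomial in its size, $q$ and $B$, a stage $S$ and integers $hp,\tau$ such that the following are equivalent:*

1. *there is a successful walk;*
2. *$S$ has a perfect subsequence;*
3. *$S$ has a valid subsequence of gain at least $\tau$.*

*The stage has at most $q+3$ distinct events. Its chickens are identical, and all other events satisfy $t(e)=d(e)$.*

**Proof.** Put
$$\Delta=qB,\qquad M=3T+1,\qquad H=\Delta M+T,\qquad hp=H+T+1.$$
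The stage consists of $m$ *rooms*, with one chicken $(-H,-1)$ between any two consecutive rooms. Write $a_j+T=\sum_{i=0}^{q-1}x_{ji}B^i$ in base $B$.

Room $j$ contains $\Delta$ *light* events. For each $i$, exactly $x_{ji}$ of them have damage $M+B^i$, and the remaining ones have damage $M$. Their total damage is $H+a_j$. If step $j$ is optional, the room also contains one *heavy* event of damage $H$. Every light or heavy event gains as much time as it deals damage. Put $\tau=hp-1+(m-1)(H-1)$.

Consider a valid subsequence that takes $r'$ chickens, wastes $w$ healing and leaves $h$ HP. The damage it takes in the rooms is $hp-h+r'H-w$, so its gain is
$$hp-h+r'(H-1)-w.$$
Since $h\ge1$, $r'\le m-1$ and $w\ge0$, this is at least $\tau$ exactly when the subsequence is perfect. So (2) and (3) are equivalent.

Now consider a subsequence that takes every chicken. Let $P_j$ be the damage taken in the first $j$ rooms, and let $z_j=P_j-jH$, with $z_0=0$. As long as nothing is wasted, the player has $T+1-z_j$ HP at the end of room $j$, and $hp-z_j$ HP after the next chicken. The subsequence is therefore perfect if and only if
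$$0\le z_j\le T\ \text{ for all }j,\qquad z_m=T.\tag{$*$}$$

Given a successful walk, take all light events of room $j$ if step $j$ is performed, and only the heavy event otherwise. Then $z_j$ is the position of the walk, and $(*)$ holds.

Conversely, assume $(*)$. The damage taken in room $j$ is $H+z_j-z_{j-1}$, which lies in $[\Delta M,\Delta M+2T]$. Count a light event as one *unit* and a heavy event as $\Delta$ units. If $y$ units are taken in the room, their damage is $yM+\lambda$ with $0\le\lambda\le3T<M$. It follows that $y=\Delta$. Thus the player takes either all the light events and nothing else, or the heavy event alone. In the first case $z_j-z_{j-1}=a_j$. In the second, the step is optional and $z_j=z_{j-1}$. So the $z_j$ form a successful walk. ◀

A *menu instance* consists of an integer $U\ge1$ and a list of pairs $(A_j,\theta_j)$. Each *menu* $A_j$ is a set of integers in $[-U,U]$, each *tolerance* $\theta_j$ is an integer in $[0,U]$, and the last tolerance is 0. The question is whether one can pick $a_j\in A_j$ so that $|a_1+\dots+a_j|\le\theta_j$ for every $j$.

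▶ **Lemma 4.** *A menu instance can be transformed in polynomial time into an equivalent corridor instance with $T=12U+2$.*

**Proof.** Put $V=6U+1$ and $G=4U+1$, so that $T=2V$. The first and last steps are mandatory and equal to $V$. In between, we write the position as $V+z$, so that the corridor condition is $|z|\le V$. For each pair $(A,\theta)$ in order, we add an optional step $G+a$ for every $a\in A$, followed by the mandatory steps
$$-G,\qquad V-\theta,\qquad -2(V-\theta),\qquad V-\theta.$$

Suppose that $|z|\le U$ before this group, and let $z'$ be the value after the step $-G$. The last three steps return to $z'$, and they stay in the corridor if and only if $|z'|\le\theta$. If no optional step is performed, then $z'\le U-G<-U$. If two or more are performed, then $z'\ge-U-G+2(G-U)>U$. So a successful walk performs exactly one optional step $G+a$, and then $z'=z+a$. This optional step stays in the corridor, since $0\le z+G+a\le V$.

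By induction, the walk can traverse the groups exactly when the corresponding picks respect the tolerances. The last tolerance leaves $z=0$, and the final step then reaches $T$. ◀

A tolerance can test that the leading digits of the position are zero, so the digits behave like a stack of counters. Fearnley and Jurdziński [8] used such a stack for bounded one-counter automata. We need to read a variable many times while its counter is buried. To do so, we guess its value at each reading and later check the sum and the sum of squares of the guesses. This use of convexity goes back to Behrend [3].

▶ **Lemma 5.** *Consider a BINARY CSP instance with an elimination forest of depth $\eta$. Let $N_1,\dots,N_\eta\ge2$ be integers such that each variable at depth $i$ has at most $N_i$ values and occurs in at most $N_i$ constraints. Put $\Pi=N_1\cdots N_\eta$. One can construct in polynomial time an equivalent menu instance with $2U+1\le\Pi^8$.*

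**Proof.** Identify the domain of a variable at depth $i$ with a subset of $[N_i]$, and encode a value $y$ by $\gamma_i(y)=y+N_i^2y^2\le2N_i^4$. Define
$$W_1=1,\qquad W_{i+1}=(4N_i^5+1)W_i,\qquad U=(W_{\eta+1}-1)/2.$$
Since $4N_i^5+1\le N_i^8$, we have $2U+1\le\Pi^8$.

Process the variables in post-order. For a variable $v$ at depth $i$ that occurs in $g$ constraints, append the following menus.

- For each constraint between $v$ and an ancestor, say at depth $i'$, append the menu of all numbers $\gamma_i(y)W_i+\gamma_{i'}(y')W_{i'}$ with $(y,y')$ an allowed pair. Its tolerance is $U$.
- Then *close* $v$ by appending the menu of all numbers $-g\,\gamma_i(y)W_i$ with $y$ in the domain of $v$. Its tolerance is $(W_i-1)/2$.

The last menu closes a root, so its tolerance is 0.

Fix a choice in every menu. Write the current sum as $z=\sum_i c_iW_i$, where the counter $c_i$ collects the coefficients of $W_i$ chosen so far. If $|c_i|\le2N_i^5$ for all $i$, then
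$$\Big|\sum_{i<j}c_iW_i\Big|\le (W_j-1)/2\qquad\text{for every }j.$$
In that case $|z|\le U$. Moreover, by considering the nonzero counter of largest index, we see that $|z|\le(W_j-1)/2$ if and only if $c_i=0$ for all $i\ge j$.

We follow the menus as long as their tolerances are respected, and claim that the counters obey these bounds and that closing a variable resets its counter to 0. Let $v$ have depth $i$. All constraints containing $v$ are processed within the subtree of $v$. They thus come after the closing of the previous variable of depth $i$, if any, and no other constraint changes $c_i$ in the meantime. By induction, $c_i$ starts this period at 0. It grows to $\sum_{j=1}^g\gamma_i(y_j)\le2N_i^5$, where $y_1,\dots,y_g$ are the values chosen for $v$ in its constraints.

Closing $v$ with the value $y$ gives
$$c_i=\sum_{j=1}^g(y_j-y)+N_i^2\sum_{j=1}^g(y_j^2-y^2),$$
which is still at most $2N_i^5$ in absolute value. The counters of larger index are 0 at this point, since all descendants of $v$ have been closed. So the tolerance is respected if and only if $c_i=0$, which proves the claim.

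The first sum above has absolute value less than $N_i^2$. Hence $c_i=0$ if and only if both sums vanish. When they do,
$$\sum_j(y_j-y)^2=\sum_j(y_j^2-y^2)-2y\sum_j(y_j-y)=0.$$
Therefore $c_i=0$ exactly when every $y_j$ equals $y$. All tolerances are thus respected if and only if each variable receives the same value in all its menus. Such choices exist if and only if the CSP is satisfiable. ◀

▶ **Theorem 6.** *DAMAGE BOOSTING is W[SAT]-hard and XSLP-hard with respect to $k$. This holds even if the stage has only $k$ distinct events, all chickens are identical, and every other event satisfies $t(e)=d(e)$.*

**Proof.** Apply Lemmas 5, 4 and 3 in this order, with a number $q$ of our choice and $B=\lfloor(2T)^{1/q}\rfloor+1$. Since $2T\le12\Pi^8$, this turns a CSP into an equivalent instance with at most $q+3$ distinct events, in time polynomial in the size of the CSP, $q$ and $\Pi^{1/q}$.

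For XSLP-hardness, let every $N_i$ be the size of the CSP, and take $q=\eta$.

For W[SAT]-hardness, let $\varphi$ be a formula on $N$ variables and let $1\le\kappa\le N$. By Spira's theorem [19], we can compute in polynomial time an equivalent formula with fan-in two and depth $O(\log|\varphi|)$. Push the negations to the leaves, and repeatedly replace shallow leaves $\psi$ by $\psi\wedge\psi$. We obtain a complete binary tree of AND and OR gates, of height $\lambda=O(\log|\varphi|)$ with $\lambda\geq1$, whose leaves are literals. Define a CSP as follows.

- There are *selectors* $x_1,\dots,x_\kappa$ with domain $[N]$, constrained to be pairwise distinct. They name the true variables of $\varphi$.
- Each leaf has a variable $y\in\{0,\dots,\kappa\}$, and *claims* to be true if $y\ne0$. For the literal $v$, we add for each $i$ the constraint "$y=i$ implies $x_i=v$". For the literal $\neg v$, we add for each $i$ the constraint "$y\neq0$ implies $x_i\ne v$".
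- Each gate has a variable in $\{0,1\}^2$, and claims the result of its operation on these two bits. Two constraints require the bits to equal the claims of its children. The domain of the root is restricted to the pairs for which it claims to be true.

A satisfying assignment with $\kappa$ true variables gives a solution in which every node claims its actual value. Conversely, in any solution, a leaf that claims to be true is true under the assignment named by the selectors. As AND and OR are monotone, this assignment satisfies $\varphi$.

Put the selectors on a path and hang the formula tree below it. This is an elimination forest. We can take $N_i=4$ at the $\lambda$ depths occupied by gates, and $N_i=|\varphi|^{O(1)}$ at the other $\kappa+1$ depths. With $q=\kappa+1$, the quantity $\Pi^{1/q}$ is polynomial in $|\varphi|$, and the resulting stage has at most $\kappa+4$ distinct events. ◀

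### Approximation with many lives

The proof of [17, Theorem 4] lets the player die cheaply at a checkpoint only by arriving with exactly 1 HP. We build on this idea and arrange that in a NO instance, the player cannot die cheaply even once.

Let $hp\ge2$, and let $X_1,\dots,X_\ell$ be lists of events that all satisfy $t(e)=d(e)$. With $x=(1,0)$, consider the stage
$$S=(x,X_1,x,X_2,\dots,x,X_\ell)$$
played with $\ell$ lives. The checkpoints are the copies of $x$, and they have penalty 0. Every other event has penalty $\ell\cdot hp+\sum_{e\in S}|t(e)|$.

▶ **Lemma 7.** *The following hold for this instance.*

1. *If each $X_i$ has a valid subsequence that wastes no healing and leaves exactly 1 HP, then the optimum is at least $\ell(hp-1)$.*
2. *If no valid subsequence of $S$ leaves exactly 1 HP, then the optimum is at most $hp-2$.*

**Proof.** (1) In life $i$, take the given subsequence of $X_i$, which gains $hp-1$. If $i<\ell$, die at the next copy of $x$.

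(2) Every event has $t(e)\le d(e)$, so a valid subsequence that leaves $h$ HP gains at most $hp-h\le hp-2$. No life can end at a copy of $x$, since this requires arriving with exactly 1 HP. Any other death costs more than all the lives together can gain. An optimal solution therefore uses a single life. ◀

A factor $1/\ell$ approximation returns a gain of at least $hp-1$ in the first case, so it distinguishes the two cases.

▶ **Theorem 8.** *For every fixed $\ell\ge1$, the following hold for DAMAGE BOOSTING WITH LIVES with $\ell$ lives.*

1. *It is NP-hard to approximate within a factor $1/\ell$, even without chickens.*
2. *Unless FPT = W[SAT], it cannot be approximated within a factor $1/\ell$ in time $f(k)\,\mathrm{poly}(|I|)$ for any computable function $f$.*

*If $\ell$ is part of the input, then for every $\epsilon>0$ it is NP-hard to approximate the problem within a factor $1/n^{1-\epsilon}$.*

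**Proof.** (1) We reduce from EXACT COVER BY 3-SETS [10], with universe $\{0,\dots,3u-1\}$ and triples $E_1,\dots,E_m$. With $\beta=u+1$, put
$$a_j=\beta^{3u}+\sum_{i\in E_j}\beta^i,\qquad s=u\beta^{3u}+\sum_{i=0}^{3u-1}\beta^i.$$
An exact cover gives a subset of the $a_j$ with sum $s$. Conversely, a *multiset* of the $a_j$ with sum $s$ has at most $u$ members, because $s<(u+1)\beta^{3u}$. Its addition in base $\beta$ then has no carries, so it is an exact cover.

Put $hp=(\ell+1)s+1$, and let each $X_i$ contain one event of damage $(\ell+1)a_j$ for every $j$. An exact cover places us in the first case of Lemma 7. Suppose now that a valid subsequence of $S$ leaves 1 HP. Then $(\ell+1)s'+y=(\ell+1)s$, where $s'$ is the sum of the $a_j$ taken and $y\le\ell$ is the number of copies of $x$ taken. Hence $s'=s$ and an exact cover exists. So NO instances fall in the second case.

This reduction takes time polynomial in the input and in $\ell$, and it has $n=\ell(m+1)$. Choosing $\ell$ to be a large enough constant power of $m$ gives $\ell\ge n^{1-\epsilon}$, which proves the last statement.

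(2) Let $(S_0,hp_0)$ be the instance built from a formula in Theorem 6, with $m$ rooms, $k_0$ damage values, and $\Delta$ as in Lemma 3. We use $\ell$ copies of $S_0$, and add low-order digits that prevent the player from mixing them. Put
$$b=(\ell+1)m\Delta+1,\qquad F=b^{2\ell+2},\qquad \sigma_i=m\Delta\, b^{2i}+(m-1)b^{2i+1},\qquad \sigma=b+\sum_{i=1}^\ell\sigma_i,$$
and let $hp=F(hp_0-1)+\sigma+1$.

The list $X_i$ consists of an *entry* event followed by a copy of $S_0$. Each event of $S$ has damage $F\cdot d+\mathit{tag}$. Here $d$ is its *original damage* in $S_0$, taken to be 0 for entries and for $x$. The tags are as follows.

| event | $x$ | entry of $X_i$ | light, in $X_i$ | heavy, in $X_i$ | chicken, in $X_i$ |
|---|---|---|---|---|---|
| tag | $1$ | $\sigma-\sigma_i$ | $b^{2i}$ | $\Delta b^{2i}$ | $b^{2i+1}$ |

Time gains equal damages, except for $x$. There are at most $\ell(k_0+1)+1$ damage values. Adding all the tags of $S$ in base $b$ produces no carries, and the total is less than $F$.

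Consider any events whose tags sum to at most $\sigma$. Since $\sigma<F$, their total damage lies in $[0,hp-1]$ if and only if their total original damage lies in $[0,hp_0-1]$. Apply this to every prefix of a subsequence whose tags sum to $\sigma$. We find that it is valid without waste and leaves 1 HP if and only if the same holds for its original damages, starting from $hp_0$.

A perfect subsequence of $S_0$ takes $m\Delta$ units and $m-1$ chickens. Its copy in $X_i$, together with the entry, thus has tags summing to $\sigma$. So YES instances fall in the first case of Lemma 7.

Conversely, suppose that a valid subsequence of $S$ leaves 1 HP. Keep only the events after its last moment of full health. These waste nothing and have total damage $hp-1$. Reducing modulo $F$ shows that their tags sum to $\sigma$. Comparing digits, they include no copy of $x$ and exactly one entry, say that of $X_i$. This entry already fills the digits of the other copies, so all remaining events belong to $X_i$. Digit $2i+1$ shows that they include all $m-1$ of its chickens. They therefore correspond to a perfect subsequence of $S_0$. So NO instances fall in the second case, and the result follows from Theorem 6. ◀

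Together with [17, Proposition 3], this determines the polynomial-time approximation threshold for every fixed number of lives, assuming P ≠ NP.

## 4 Routing

Here a game is a set $\mathbb S$ of $n$ stages, and each stage is a set of events. An event is a function $e:\mathbb S\to\mathbb N$, where $e(S)$ is the time saved on $e$ by the weapon of $S$. For $Y\subseteq\mathbb S$, let $e(Y)=\max_{S\in Y}e(S)$, with $e(\emptyset)=0$. Given an ordering of $\mathbb S$, an event $e$ *loses* $e(\mathbb S)-e(Y)$, where $Y$ is the set of stages that precede its own. MIN-ROUTING-LOSS asks for an ordering of minimum total loss.

By [17, Theorem 8], this problem is W[2]-hard in the loss and hard to approximate within a logarithmic factor, even when the dependencies between stages form a tree. For general dependencies we can determine its parameterized complexity exactly. The reduction adapts the known link between AND/OR precedence constraints and monotone formulas [6, 11].

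▶ **Theorem 9.** *MIN-ROUTING-LOSS is W[P]-complete with respect to the loss. For every $\epsilon>0$, it is NP-hard to approximate within a factor $2^{\log^{1-\epsilon}n}$. Both hardness results hold even if every stage has at most two events and benefits from at most two weapons.*

**Proof.** For membership, it suffices to decide in polynomial time whether the loss can be at most $\kappa$, after guessing $O(\kappa\log|I|)$ bits [9]. At most $\kappa$ events lose time. Guess them, and for each of them guess the gain $\theta_e$ that it achieves, among at most $n+1$ possibilities. Put $\theta_e=e(\mathbb S)$ for all other events, and check that $\sum_e(e(\mathbb S)-\theta_e)\le\kappa$.

Now repeatedly append any remaining stage whose events all satisfy $e(Y)\ge\theta_e$, where $Y$ is the set of stages appended so far. If some ordering meets all the thresholds, this process never gets stuck: the first remaining stage of that ordering can always be appended.

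For hardness, take a monotone circuit with $N$ inputs, gates of fan-in two, and output gate $o$. Create one stage per node.

- An input has one event, on which the weapon of $o$ saves 1.
- An OR gate has one event, on which the weapon of either in-neighbor saves $N+1$.
- An AND gate has one event per in-neighbor, on which the weapon of that in-neighbor saves $N+1$.

All other savings are 0. Suppose that setting the inputs in $X$ to true satisfies the circuit. Play $X$, then the true gates in topological order, then the other inputs, and then the other gates in topological order. Only the inputs in $X$ lose time, so the loss is $|X|\le N$.

Conversely, in an ordering of loss at most $N$, no gate loses time. The loss is then $|X|$, where $X$ is the set of inputs played before $o$. By induction along the ordering, every node up to and including $o$ is true under $X$, so $X$ satisfies the circuit. For an ordering of larger loss, take $X$ to be all the inputs.

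The minimum loss thus equals the minimum number of true inputs in a satisfying assignment, and approximate solutions carry over. This minimization problem is W[P]-hard [1]. It is also NP-hard to approximate within a factor $2^{\log^{1-\epsilon}n}$ for every $\epsilon>0$, already for monotone formulas of size $n$ [6]. ◀

## 5 Conclusion

Extra lives do not affect the tractability of damage boosting when there are few damage values and few feasts. With many feasts, the problem is hard for the whole W-hierarchy, and the factor $1/\ell$ is a barrier for approximation even in time FPT in $k$. Our hard instances for damage boosting use large numbers, as they must in view of the pseudo-polynomial algorithms of [17]. We do not know whether the exponents in Theorem 1 and Proposition 2 are optimal, nor whether damage boosting with parameter $k$ is complete for a known class. For minimum-loss routing, the exact approximation threshold remains open.
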